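\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\La}{\mathcal{L}}
\newcommand{\ML}{\La(\Diamond)}
\newcommand{\SNCL}{\La(\blacktriangle)}
\newcommand{\LEA}{\La(\circ)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\sel}{\mathrm{sel}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Maximally Succinct Modal Connectives:\\ A Dichotomy for the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
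Strong noncontingency, essence and noncontingency are connectives defined by formulas of basic modal logic. Taking such a connective as primitive can reduce the size of formulas, measured as syntax trees. Call a finite set of such connectives \emph{maximally succinct} if every other finite set translates into it with a polynomial increase in size. For each class of frames given by a combination of seriality, reflexivity, symmetry, transitivity and Euclidicity, we show that a maximally succinct set exists if and only if all frames in the class are Euclidean. In the non-Euclidean cases, every finite set is beaten exponentially by one connective that is definable from strong noncontingency. For the class of all frames, this answers a question of Bezhanishvili, ten Cate, Ganguly and Meier in the negative. In the Euclidean cases it suffices to add two explicit connectives to the basic modal language, whereas adding finitely many Boolean connectives does not suffice.
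\end{abstract}

\section{Introduction}

Many modal logics arise by giving a name to a compound formula and treating that name as primitive. Noncontingency $\Delta$ and essence $\circ$ are familiar examples. Fan \cite{Fan15} studied a third, strong noncontingency $\blacktriangle$, which goes back to Hintikka's reading of `knowing whether' and to an agreement operator of Humberstone \cite{Hum02}. He compared its expressive power with that of necessity and noncontingency over the classes given by the five basic frame properties, and closed by conjecturing that $\circ$ is more expressive than $\blacktriangle$.

In fact $\circ\phi$ is equivalent to $\phi\to\blacktriangle\phi$, by Fan's own almost-equivalence schema, and $\blacktriangle\phi$ is equivalent to $\circ\phi\land\circ\neg\phi$. Still, the two languages differ. Both definitions repeat $\phi$, and we will see that translation in either direction has an unavoidable exponential cost. One can of course take both operators as primitive. This raises the question of the paper: does the process stop? Is there a finite stock of definable connectives after which no further definition saves more than a polynomial?

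In propositional logic the process stops at once, since all finite complete bases are polynomially equivalent \cite{Pra75}. In the modal logic $K$ it stops at $\leftrightarrow$, provided that only Boolean connectives may be added \cite{BKS}. For arbitrary modal connectives the question was posed by Bezhanishvili, ten Cate, Ganguly and Meier \cite[Question 4.21]{BCGM}.

We answer it for all fifteen logics of the modal cube. The process never stops for $K$, $D$, $T$, $KB$, $KDB$, $KTB$, $K4$, $KD4$ and $S4$. For these logics, whatever finite set of definable connectives is chosen, some $\blacktriangle$-definable connective cannot be translated into it at less than exponential cost. The process does stop for $K5$, $KD5$, $K45$, $KD45$, $KB5$ and $S5$, although not at the usual basis.

Section \ref{sec.lang} fixes the definitions. Section \ref{sec.rel} introduces a lower bound method and applies it to $\blacktriangle$ and $\circ$. Sections \ref{sec.sym} and \ref{sec.trans} prove the lower bounds for symmetric and for transitive frames. Section \ref{sec.euc} constructs a maximally succinct basis for Euclidean frames, and Section \ref{sec.char} assembles the dichotomy. Sections \ref{sec.related} and \ref{sec.concl} discuss earlier work and remaining questions.

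\section{Language and Semantics}\label{sec.lang}

The basic modal language $\ML$ is given by $\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Diamond\phi$. We use the usual abbreviations, and write $\oplus$ both for exclusive disjunction and for symmetric difference. Further,
\[
\circ p:=p\to\Box p,\qquad \blacktriangle p:=(p\to\Box p)\land(\neg p\to\Box\neg p).
\]

\begin{definition}[Language $\La(\Phi)$]
A \emph{connective} is an $\ML$-formula $\theta(x_1,\dots,x_k)$, where $k\geq0$. It is \emph{Boolean} if it contains no $\Diamond$. A \emph{basis} $\Phi$ is a finite set of connectives. The language $\La(\Phi)$ is given by
\[
\phi::=p\mid\theta(\phi,\dots,\phi)\qquad(\theta\in\Phi).
\]
The \emph{size} $|\phi|$ is the number of nodes of the syntax tree of $\phi$, each connective being one node. The \emph{leaves} are the variables and the nullary connectives.
\end{definition}

Every basis is tacitly assumed to contain $\top$, $\neg$ and $\land$. This only strengthens our lower bounds.

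Models $\langle S,R,V\rangle$ and truth are as usual, and an $\La(\Phi)$-formula is interpreted by unfolding its connectives. Thus each connective is an operation on subsets of $S$, and each formula \emph{defines} a subset of $S$. Variables not mentioned in the description of a model are false everywhere. We write
\[
N(Y)=S\setminus\Diamond Y
\]
for the set of worlds that see no member of $Y$. The following is easy to check.

\begin{fact}\label{fact.refl}
In a reflexive model, $\blacktriangle Y=N(Y)\cup N(S\setminus Y)$ and $\circ\neg Y=Y\cup N(Y)$, and every nullary connective defines $\emptyset$ or $S$. Moreover $\Diamond p\leftrightarrow p\lor\neg\blacktriangle p$ is valid on reflexive frames, so there every connective is equivalent to an $\SNCL$-formula.
\end{fact}

\begin{definition}[Succinctness]
Let $\F$ be a class of frames. We write $\Psi\leq_\F\Phi$ if there is a polynomial $f$ such that every $\phi\in\La(\Psi)$ is equivalent over $\F$ to an $\La(\Phi)$-formula of size at most $f(|\phi|)$. The basis $\Phi$ is \emph{maximally succinct over $\F$} if $\Psi\leq_\F\Phi$ for every basis $\Psi$.
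\end{definition}

The main lower bounds use only one feature of a basis: a number $c\geq1$ that bounds the number of occurrences of $\Diamond$ in each of its connectives. Consider an application $\theta(X_1,\dots,X_k)$ of such a connective to sets. List the subformula occurrences $\Diamond\chi_1,\dots,\Diamond\chi_r$ of $\theta$, inner ones first, and let $Y_i$ be the value of $\chi_i$. We say that the application \emph{inspects} $Y_1,\dots,Y_r$.

\begin{fact}\label{fact.inspect}
We have $r\leq c$. Each $Y_i$ is a Boolean combination of the arguments and $\Diamond Y_1,\dots,\Diamond Y_{i-1}$. The value of the application is a Boolean combination of the arguments and $\Diamond Y_1,\dots,\Diamond Y_r$.
\end{fact}

\section{Relative succinctness}\label{sec.rel}

At most one argument of a formula can take up half of its size. A formula can therefore be seen as passing a single set from one connective to the next, with the help of much smaller side formulas.

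\begin{lemma}\label{lem.double}
Fix a model and a basis $\Phi$. Let $\cA_0\subseteq\cH_0\subseteq\cA_1\subseteq\cH_1\subseteq\cdots$ be families of sets of worlds. Suppose that every leaf defines a member of $\cA_0$, and that every connective of $\Phi$ has its value in $\cH_k$ whenever one argument is in $\cH_k$ and the others are in $\cA_k$. Then every $\La(\Phi)$-formula of size less than $2^{k+1}$ defines a member of $\cA_k$.
\end{lemma}

\begin{proof}
By induction on $k$. For $k=0$ the formula is a leaf. Assume the claim for $k$. In a formula of size less than $2^{k+2}$, all arguments except a largest one have size less than $2^{k+1}$, and so define members of $\cA_k$. By induction on its structure, such a formula defines a member of $\cH_k\subseteq\cA_{k+1}$.
\end{proof}

\subsection{$\SNCL$ vs.\ $\LEA$}

As a first application, neither of these two equally expressive languages translates efficiently into the other. Here and in Section \ref{sec.sym} each world has an integer \emph{index}, and `above $h$' refers to the worlds of index greater than $h$.

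\begin{proposition}\label{prop.essence}
Let $B$ be a finite set of Boolean connectives, and let $n\geq1$. Over reflexive frames:
\begin{enumerate}
\item every $\La(B\cup\{\circ\})$-formula equivalent to $\blacktriangle^np$ has size at least $2^{n/2}$;
\item there are $\LEA$-formulas $\phi_n$ of size $O(n)$ such that every equivalent $\La(B\cup\{\blacktriangle\})$-formula has size at least $2^{n/5}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $S=\mathbb{N}$, where $i$ has index $i$ and sees every world except $i-1$. Let $V(p)=\{0\}$. Then $\blacktriangle^np$ defines $\{n\}$. Put $h=2k$, and let $\cA_k$ consist of the sets that are constant above $h$. Let $\cH_k$ consist of the sets constant above $h+1$, and the sets constant both on $\{h+1,h+2\}$ and above $h+2$.

Boolean connectives meet the condition of Lemma \ref{lem.double}. The set $\circ\neg Y$ is $Y$ or $S$, unless $Y=\{i\}$, when it is $\{i,i+1\}$. If $\{i\}\in\cH_k$, then $i\leq h+1$, so $\{i,i+1\}\in\cH_k$. Hence the lemma applies, and $\{n\}\notin\cA_k$ for $2k<n$.

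2. Let $S=\mathbb{N}\cup(\mathbb{N}\times\{0,1,2\})$, where $i$ and $(i,r)$ have index $i$. The world $i$ sees everything except $i-1$ and $i-2$, and $(i,r)$ sees everything except $i$. Let $V(p)=\{0,1\}$, and let $q_r$ be true at all $(i,r)$ and at the numbers congruent to $r$ modulo $3$. Then
\[
N(\{i,i+1\})=\{i+2\},\qquad N(\{i\})=\{i+1,i+2,(i,0),(i,1),(i,2)\},
\]
and $N(Y)=\emptyset$ for all other nonempty $Y$. With $\phi_0=p$ and $\phi_{n+1}=\circ\neg\phi_n\land\neg q_{n\bmod3}$, the formula $\phi_n$ defines $\{n,n+1\}$.

Put $h=5k+1$. Let $\cA_k$ consist of the sets that agree above $h$ with a Boolean combination of the $q_r$. For $\cH_k$, allow the combination to use in addition a single one of
\[
\{h+1,h+2\},\quad\{h+3\},\quad N(\{h+1\}),\quad N(\{h+2\}),\quad N(\{h+3\}).
\]
Only $\blacktriangle$ needs checking. A nonempty combination of the $q_r$ and one of the last three sets contains a pair $(i,r)$ above $h$. So $\{i\}\in\cH_k$ implies $i\leq h+3$, and $\{i,i+1\}\in\cH_k$ implies $i\leq h+1$. In both cases $N$ maps the set into $\cH_k$. Hence Lemma \ref{lem.double} applies, and $\{n,n+1\}\notin\cA_k$ for $5k<n$.
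\end{proof}

\section{Lower bound: symmetric frames}\label{sec.sym}

We now turn to arbitrary bases. Fix $\Phi$, with the bound $c$ of Section \ref{sec.lang}. We use a model through which information can travel indefinitely if several sets are kept at once, but not if only one set is kept. At distant checkpoints, parameters allow several sets to be packed into one.

\subsection{The model}

Let $S=\{u_i,v_i\mid i\in\mathbb{Z}\}$, where $u_i$ and $v_i$ have index $i$. Consider the undirected graph with edges
\[
u_iu_{i+1},\qquad u_iv_i,\qquad v_iv_{i+2}.
\]
Every world has three neighbours, and the indices of neighbours differ by at most $2$. There is no cycle of length $3$ or $4$: it would have to consist of two edges $u_iv_i$ and $u_jv_j$ together with edges $u_iu_j$ and $v_iv_j$, and these last two cannot both exist.

Let $sRt$ iff $s$ and $t$ are \emph{not} neighbours. Then $R$ is reflexive and symmetric, and $N(Y)$ is the set of common neighbours of $Y$. In particular $N(Y)=\emptyset$ for infinite $Y$.

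Put $d=4c+16$, and let $E_k$ be the set of the eight worlds with index between $kd-3$ and $kd$. Enumerate $E_0$, and enumerate every $E_k$ by shifting this enumeration. Let $V(p)=E_0$. For $1\leq a\leq8$, let $q_a$ be true at the $a$-th world of $E_k$ for every $k\geq0$.

\begin{proposition}\label{prop.symdelta}
There is an $\SNCL$-formula $\delta$ such that $\delta(E_k,q_1,\dots,q_8)=E_{k+1}$ for all $k\geq0$.
\end{proposition}

\begin{proof}
The sets $E_k\cap V(q_a)$ are the singletons of the worlds in $E_k$. From the singletons of indices $i-3,\dots,i$ we get those of index $i+1$:
\[
\{u_{i+1}\}=\blacktriangle\{u_i\}\setminus\{u_{i-1},v_i\},\qquad
\{v_{i+1}\}=\blacktriangle\{v_{i-1}\}\setminus\{u_{i-1},v_{i-3}\}.
\]
Do this $d$ times and take the union of the last eight singletons.
\end{proof}

\subsection{What one set can carry}

An edge $e=st$ determines four \emph{cells}: $\{s\}$, $\{t\}$, the other two neighbours of $s$, and the other two neighbours of $t$. The indices of these \emph{six worlds of $e$} differ by at most $6$. Let $\cP_e$ be the family of unions of cells of $e$.

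\begin{lemma}\label{lem.edge}
If $Y\neq\emptyset$ and $N(Y)\neq\emptyset$, then $Y\in\cP_e$ for some edge $e$. If $\emptyset\neq Y\in\cP_e$, then $N(Y)\in\cP_e$.
\end{lemma}

\begin{proof}
Let $s\in N(Y)$. Then $Y$ consists of one, two or all three neighbours of $s$. Take $e=st$, where $t$ is respectively the member of $Y$, the omitted neighbour, or any neighbour.

For the second claim let $e=st$. The cases $Y=\{s\}$ and $Y=\{t\}$ are clear, and $N(\{s,t\})=\emptyset$ as there are no triangles. Any other $Y$ contains two neighbours of $s$ or two neighbours of $t$. As there are no $4$-cycles, $N(Y)\subseteq\{s\}$ or $N(Y)\subseteq\{t\}$.
\end{proof}

Let $\cQ$ be the Boolean algebra generated by $V(q_1),\dots,V(q_8)$. Each of its nonempty members has worlds of arbitrarily large index. A world is \emph{unmarked} if no $q_a$ is true there. The unmarked worlds form one atom of $\cQ$.

A set is \emph{plain above $h$} if it agrees above $h$ with a member of $\cQ$. If the six worlds of $e$ are unmarked, a set is \emph{$e$-plain above $h$} if it agrees above $h$ with $Q\oplus Z$ for some $Q\in\cQ$ and $Z\in\cP_e$. Both properties are preserved by Boolean operations.

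\begin{lemma}\label{lem.local}
If $Y$ is plain above $h$, then $\Diamond Y$ is plain above $h+2$. The same holds for `$e$-plain', provided that the six worlds of $e$ are unmarked and lie above $h$.
\end{lemma}

\begin{proof}
Let $Y$ agree with $Q\oplus Z$ above $h$, where $Z=\emptyset$ in the plain case. If $Q\neq\emptyset$, then $Y$ is infinite and $N(Y)=\emptyset$. If $Y$ has a member of index at most $h$, then $N(Y)$ is empty above $h+2$. Otherwise $Y=Z$. Then either $Z=\emptyset$ and $N(Y)=S$, or $N(Y)\in\cP_e$ by Lemma \ref{lem.edge}.
\end{proof}

Fix $k\geq0$, and put $h=kd$ and $g=h+2c$. The worlds with index in the interval $(h,h+4c+12]$ are unmarked. Call an edge \emph{remote} if its six worlds have their indices in $(g,h+4c+12]$. Define:
\begin{itemize}
\item $\cA_k$ consists of the sets that are plain above $h$;
\item $\cH_k$ consists of the sets that are (a) plain above $h+4c+6$, or (b) $e$-plain above $g$ for some remote edge $e$.
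\end{itemize}
Clearly $\cA_k\subseteq\cH_k\subseteq\cA_{k+1}$.

\begin{lemma}\label{lem.closed}
If one argument $X$ of a connective in $\Phi$ belongs to $\cH_k$ and the others belong to $\cA_k$, then the value belongs to $\cH_k$.
\end{lemma}

\begin{proof}
There is a unique member of $\cQ$ that agrees with $X$ at all large indices. Let $X^*$ be the set of worlds above $h$ at which the two differ. It is finite and consists of unmarked worlds.

If $X^*$ is empty above $g+6$, then all arguments are plain above $g+6$. By Fact \ref{fact.inspect} and Lemma \ref{lem.local}, the value is plain above $g+6+2c$, which is (a). So assume that $X^*$ has a member above $g+6$, and let $T$ be the part of $X^*$ above $g$. Let $Y_1,\dots,Y_r$ be the inspected sets. Call $Y_i$ \emph{critical} if $Y_i=T$ and $N(T)\neq\emptyset$.

We claim that $\Diamond Y_i$ is plain above $h+2i$ if none of $Y_1,\dots,Y_i$ is critical. Assume that $\Diamond Y_j$ is plain above $h+2j$ for all $j<i$. Since $X^*$ lies within one atom of $\cQ$, Fact \ref{fact.inspect} gives:
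\begin{equation}\label{eq.form}
Y_i\text{ agrees above }h+2i-2\text{ with }Q\text{ or with }Q\oplus X^*,\text{ for some }Q\in\cQ.
\end{equation}
In the first case use Lemma \ref{lem.local}. In the second case we show that $N(Y_i)=\emptyset$. If $Q\neq\emptyset$, then $Y_i$ is infinite. If $Y_i=T$, use that $Y_i$ is not critical. Otherwise $Y_i$ has a member above $g+6$ and a member of index at most $g$, and these have no common neighbour. This proves the claim.

If no inspected set is critical, the value therefore agrees above $g$ with $Q$ or $Q\oplus T$ for some $Q\in\cQ$. It then satisfies whichever of (a) and (b) is satisfied by $X$.

Otherwise let $Y_i$ be the first critical set. Then $T\in\cP_e$ for a remote edge $e$. This is immediate if $X$ satisfies (b). If $X$ satisfies (a), take $e$ from Lemma \ref{lem.edge}; one of its six worlds has its index in $(g+6,h+4c+6]$, so $e$ is remote. Statement (\ref{eq.form}) still holds for $Y_i$, and shows that $X^*$ agrees with $T$ above $h+2i-2$. Thus all arguments, and $\Diamond Y_1,\dots,\Diamond Y_{i-1}$, are $e$-plain above $h+2i-2$. By Lemma \ref{lem.local}, $\Diamond Y_j$ is $e$-plain above $h+2j$ for $j=i,\dots,r$. So the value satisfies (b).
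\end{proof}

\begin{theorem}\label{thm.sym}
For every basis $\Phi$ there are an $\SNCL$-formula $\delta$ and $\La(\delta)$-formulas $\phi_n$ of size $O(n)$, such that every $\La(\Phi)$-formula equivalent to $\phi_n$ over reflexive symmetric frames has size at least $2^n$.
\end{theorem}

\begin{proof}
Let $\phi_0=p$ and $\phi_{n+1}=\delta(\phi_n,q_1,\dots,q_8)$. By Proposition \ref{prop.symdelta}, $\phi_n$ defines $E_n$. For $n\geq1$ this is a finite nonempty set lying above $(n-1)d$, so it is not in $\cA_{n-1}$. All leaves define members of $\cA_0$. Now apply Lemmas \ref{lem.double} and \ref{lem.closed}.
\end{proof}

\section{Lower bound: transitive frames}\label{sec.trans}

For transitive frames we use a layered model and a different argument. A connective of $\Phi$ can make use of certain information only by destroying other information that will be needed again. The lost information has to be recomputed from the layer below, and the cost of this multiplies from layer to layer.

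\subsection{The model}

Fix $\Phi$ and $c$. Put $m=2c+4$ and $[m]=\{1,\dots,m\}$. The worlds are arranged in \emph{levels}, and each level is partitioned into \emph{blocks}. For each $l\geq0$:
\begin{itemize}
\item Level $2l$ has a block $A_l$, which is a copy of $(\{0,1\}\times[m])^5$, and blocks $D_{l,s}=\{d_{l,s},d'_{l,s}\}$ for $s\in[m]$.
\item Level $2l+1$ has blocks $C_{l,1},\dots,C_{l,5}$. The block $C_{l,j}$ consists of the worlds $(l,j,s,a)$ with \emph{row} $s\in\{0\}\cup[m]$ and \emph{column} $a\in\{0\}\cup A_l$. We write $e_{l,j,s}$ for $(l,j,s,0)$.
\end{itemize}
Each world $w$ \emph{misses} a set $\miss(w)$ of worlds on the preceding level:
\begin{itemize}
\item $(l,j,s,a)$ misses $d_{l,s}$ if $s\neq0$, and misses $a$ if $a\neq0$;
\item $(\varepsilon_j,s_j)_{j\leq5}\in A_{l+1}$ misses $e_{l,j,s_j}$ for every $j$, and $e_{l,j,0}$ for every $j$ with $\varepsilon_j=1$;
\item $d_{l+1,s}$ misses $e_{l,1,0}$.
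\end{itemize}
Nothing else is missed. Note that $\miss(w)$ never includes a whole block.

A world sees itself and all worlds of lower levels that it does not miss. Since it sees everything two or more levels below it, this relation is a partial order, and every world generates a finite submodel. For each block we take a variable that is true exactly on it. Finally let
\[
E_l=\{d_{l,s}\mid s\in[m]\}\cup\{e_{l,j,s}\mid 1\leq j\leq5,\ 0\leq s\leq m\},\qquad V(p)=E_0.
\]

\begin{proposition}\label{prop.transdelta}
There is an $\SNCL$-formula $\delta$ which, for every $l$, has value $E_{l+1}$ when applied to $E_l$ and the blocks of levels $2l,\dots,2l+3$.
\end{proposition}

\begin{proof}
If $z$ lies on the level preceding a block $B$, then $B\setminus\Diamond\{z\}$ is the set of worlds in $B$ that miss $z$. We have $\{d_{l,s}\}=E_l\cap D_{l,s}$. From these singletons we obtain the rows of each $C_{l,j}$. Intersecting with $E_l$ gives the singletons $\{e_{l,j,s}\}$. Distinct worlds in a block of level $2l+2$ miss distinct sets of the $e_{l,j,s}$, so we obtain all singletons of that level. Lastly, the $e_{l+1,j,s}$ are the worlds of level $2l+3$ that miss no member of $A_{l+1}$. The construction does not depend on $l$, and $\Diamond$ can be expressed by $\blacktriangle$ by Fact \ref{fact.refl}.
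\end{proof}

A set \emph{separates} two worlds if it contains exactly one of them. It is \emph{$l$-flat} if it is constant on every block of level at least $2l$. We write $Y^{<i}$ for the part of $Y$ below level $i$.

\begin{fact}\label{fact.sep}
Let $w,w'$ lie on level $i$. Suppose that no argument of an application separates them, but its value or an inspected set does. Then it inspects a set $Y$ such that $Y^{<i}$ is included in exactly one of $\miss(w)$ and $\miss(w')$.
\end{fact}

\begin{proof}
By Fact \ref{fact.inspect} there is a first inspected $Y$ such that $\Diamond Y$ separates $w$ and $w'$, and $Y$ itself does not separate them. Now $w\in\Diamond Y$ iff $w\in Y$ or $Y^{<i}\not\subseteq\miss(w)$, and likewise for $w'$.
\end{proof}

\subsection{The cost of recomputation}

\begin{definition}[Run]
A \emph{run} consists of an arbitrary set $X_0$ followed by $t\geq0$ \emph{steps}. Step $i$ produces a set $X_i$ by applying a connective of $\Phi$. One argument is $X_{i-1}$, and the others are defined by $\La(\Phi)$-formulas, the \emph{side formulas}. The \emph{cost} of the run is $t$ plus the total size of the side formulas of all steps.

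A step \emph{reads} $a\in A_l$ if it inspects a set $Y$ with $Y\cap A_l=\{a\}$. It \emph{exposes} $e_{l,j,s}$ if it inspects a set $Y$ such that $Y\cap C_{l,j}$ contains $e_{l,j,s}$, lies in column $0$, and has at most two elements.
\end{definition}

Call a run \emph{$l$-weak} if its side formulas define $l$-flat sets and some member of $A_l$ is read by none of its steps.

\begin{lemma}\label{lem.loss}
Consider an $l$-weak run that never reads $a\in A_l$.
\begin{enumerate}
\item If $X_{i-1}$ does not separate $e_{l,j,s}$ from $(l,j,s,a)$, then $e_{l,j,s}$ is not exposed in step $i$ or later.
\item If step $i$ exposes $e_{l,j,0}$, then at most $c+1$ of $e_{l,j,1},\dots,e_{l,j,m}$ are exposed in step $i$ or later.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The two worlds miss $M$ and $M\cup\{a\}$, for some $M$ disjoint from $A_l$. If $Y^{<2l+1}$ is included in exactly one of these, then $Y\cap A_l=\{a\}$. So by Fact \ref{fact.sep}, no set inspected or produced from step $i$ onwards separates the two worlds. A set exposing $e_{l,j,s}$ would separate them.

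2. Call $s\in[m]$ \emph{exceptional} if step $i$ inspects a set $Y$ with $Y^{<2l+1}=\{d_{l,s}\}$. At most $c$ rows are exceptional. Let $H$ consist of the worlds of $C_{l,j}$ that lie in column $0$ or $a$ and not in an exceptional row. In particular $e_{l,j,0}\in H$. For $w\in H$ and $Y$ inspected in step $i$, we have $Y^{<2l+1}\subseteq\miss(w)$ iff $Y^{<2l+1}=\emptyset$. By Fact \ref{fact.sep}, any two worlds of $H$ separated by a set inspected in step $i$ are already separated by $X_{i-1}$.

The exposing set separates $e_{l,j,0}$ from all other worlds of $H$, with at most one exception. Hence $X_{i-1}$ separates $e_{l,j,0}$ from all these worlds. As there are only two truth values, $X_{i-1}$ is constant on them. So item 1 applies to all but at most $c+1$ of the $s\in[m]$.
\end{proof}

\begin{lemma}\label{lem.few}
An $l$-weak run reads at most $12m^5$ of the $32m^5$ members of $A_{l+1}$.
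\end{lemma}

\begin{proof}
For each $j$, cut the run just before the first step that exposes $e_{l,j,0}$, if there is one. This gives at most six pieces. Fix a piece, and let $U$ be the set of the worlds $e_{l,j,s}$ exposed in it. By Lemma \ref{lem.loss}, for each $j$, either $e_{l,j,0}\notin U$, or $U$ contains at most $c+1$ of $e_{l,j,1},\dots,e_{l,j,m}$. As $b$ ranges over $A_{l+1}$, the set $\miss(b)\cap U\cap C_{l,j}$ takes at most $m$ values in the first case, and at most $2(c+2)=m$ values in the second. Thus $\miss(b)\cap U$ takes at most $m^5$ values.

Classify the worlds $b\in A_{l+1}$ by $\miss(b)\cap U$ and by membership in the initial set of the piece. There are at most $2m^5$ classes. If the piece inspects a set $Y$ with $Y^{<2l+2}\subseteq\miss(b)$, then all members of $Y^{<2l+2}$ are exposed, so $Y^{<2l+2}\subseteq\miss(b')$ for every $b'$ in the class of $b$. By Fact \ref{fact.sep}, no set inspected in the piece separates two worlds of one class. A world read in the piece is therefore alone in its class. Hence each piece reads at most $2m^5$ members of $A_{l+1}$.
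\end{proof}

Let $\sigma_l$ be the least size of an $\La(\Phi)$-formula defining a set that is not $l$-flat. Let $\tau_l$ be the least cost of a run that reads every member of $A_l$. Either number is $\infty$ if there is no such formula or run. Put $\mu_l=\min(\sigma_l,\tau_l)\geq1$. Every run of cost less than $\mu_l$ is $l$-weak.

\begin{lemma}\label{lem.rec}
We have $\tau_{l+1}\geq2\mu_l$ for $l\geq0$, and $\sigma_{l+1}\geq\min(\tau_l,2\sigma_l)$ for $l\geq1$.
\end{lemma}

\begin{proof}
Take a run of cost less than $2\mu_l$. Remove its longest initial segment of cost less than $\mu_l$, and then the next step, if any. What remains also costs less than $\mu_l$. By Lemma \ref{lem.few}, the run reads at most $24m^5+c<32m^5$ members of $A_{l+1}$. This proves the first inequality.

For the second, let $|\phi|<\min(\tau_l,2\sigma_l)$. Descend from the root of $\phi$ to a leaf, always choosing a largest argument. Read upwards, this path is a run of cost $|\phi|-1$ whose side formulas have size less than $\sigma_l$. So it is $l$-weak. Its initial set is defined by a leaf, and is $l$-flat since $l\geq1$. By Lemma \ref{lem.loss}(1), no $e_{l,j,s}$ is ever exposed.

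We show by induction on $i\geq2l+2$ that every set inspected or produced in the run is constant on each block of level $i$. Otherwise Fact \ref{fact.sep} gives an inspected $Y$ and a world $w$ of level $i$ with $\emptyset\neq Y^{<i}\subseteq\miss(w)$. If $i=2l+2$, then $Y$ exposes some $e_{l,j,s}$. If $i>2l+2$, then $Y$ is not constant on some block of level $i-1$, because $\miss(w)$ includes no whole block. Both are impossible. Hence $\phi$ defines an $(l+1)$-flat set.
\end{proof}

\begin{theorem}\label{thm.trans}
For every basis $\Phi$ there are an $\SNCL$-formula $\delta$ and $\La(\delta)$-formulas $\phi_n$ of size $O(n)$, such that every $\La(\Phi)$-formula equivalent to $\phi_n$ over finite partial orders has size at least $2^{\lfloor n/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $\phi_0=p$, and obtain $\phi_{l+1}$ by applying $\delta$ to $\phi_l$ and the block variables, as in Proposition \ref{prop.transdelta}. Then $\phi_n$ defines $E_n$, and so does every formula equivalent to it over finite partial orders. Since $E_n$ is not $n$-flat, such an $\La(\Phi)$-formula has size at least $\mu_n$.

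Clearly $\sigma_{l+1}\geq\sigma_l$, so $\mu_{l+1}\geq\mu_l$ by Lemma \ref{lem.rec}. The same lemma then gives $\tau_{l+2}\geq2\mu_{l+1}\geq2\mu_l$ and $\sigma_{l+2}\geq\min(\tau_{l+1},2\sigma_{l+1})\geq2\mu_l$. Thus $\mu_{l+2}\geq2\mu_l$ for all $l\geq0$, as required.
\end{proof}

\section{Upper bound: Euclidean frames}\label{sec.euc}

On Euclidean frames the answer changes. Let $\Theta$ be the basis consisting of $\Diamond$ and
\begin{align*}
\kappa(x,y)&:=x\land(\Diamond(x\land y)\to y),\\
\upsilon(x,d,e,f,g)&:=\bigl(\chi\land((x\land f)\oplus g)\bigr)\lor(\neg\chi\land x),
\quad\text{where }\chi=\Box(d\to(x\leftrightarrow e)).
\end{align*}
We use $\kappa$ to single out individual worlds. With these worlds as memory, $\upsilon$ can carry out any connective on a set without making a second copy of it.

\subsection{Using an argument once}

Fix $n\geq1$. A model is \emph{reduced} if $R=S\times S$ and distinct worlds differ on one of $p_1,\dots,p_n$. Formulas in these variables are equivalent over $\mathcal{S}5$-frames iff they agree on all reduced models. Put
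\[
\sel(\alpha)=\kappa(\cdots\kappa(\kappa(\alpha,p_1),p_2)\cdots,p_n).
\]
In a reduced model, $\sel(\alpha)$ is true at the lexicographically greatest world satisfying $\alpha$, if there is one, and nowhere else. Its size is $|\alpha|+2n$.

\begin{lemma}\label{lem.once}
For every connective $\theta(x,y_1,\dots,y_k)$ there is a constant $C$ with the following property. For every $n\geq1$ there is an $\La(\Theta)$-formula in $x,y_1,\dots,y_k,p_1,\dots,p_n$, of size at most $Cn$, that agrees with $\theta$ on all reduced models. In it $x$ occurs once, and the $y_i$ together occur at most $C$ times.
\end{lemma}

\begin{proof}
Let $B_i$, for $1\leq i\leq2^k$, be the sets defined by the conjunctions $\pm y_1\land\dots\land\pm y_k$. Put
\[
r_i=\sel(B_i),\qquad T_i=B_i\setminus r_i,\qquad t_i=\sel(T_i).
\]
When $r_i$ or $t_i$ is nonempty we identify it with its only member. An \emph{instruction} has the form
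\begin{center}
if $X$ agrees with $E$ on $D$, replace $X$ by $(X\cap F)\oplus G$,
\end{center}
where $D,E,F,G$ are Boolean combinations of the $B_i$, $r_i$ and $t_i$. This is the operation $\upsilon(X,D,E,F,G)$. So a fixed sequence of instructions is expressed by a formula of size $O(n)$, with one occurrence of $x$ and $O(1)$ occurrences of the $y_i$.

Let $I=\{i\mid B_i\neq\emptyset\}$ and $J=\{i\mid T_i\neq\emptyset\}$. Each possible pair $(I,J)$ is described by a Boolean combination $\gamma$ of the formulas $\Diamond B_i$ and $\Diamond T_i$. Replacing $F$ by $F\lor\neg\gamma$ and $G$ by $G\land\gamma$ makes an instruction idle unless $\gamma$ holds. It therefore suffices to compute $\theta$, for each fixed $(I,J)$, by a sequence of instructions that depends only on $\theta$, $I$ and $J$. We then concatenate the guarded sequences.

\medskip

\emph{Normal form.} Write a set $X$ as $(b,(X_i)_{i\in J})$, where $b\in\{0,1\}^I$ records which $r_i$ are in $X$, and $X_i=X\cap T_i$. We call $b$ the \emph{head}, $z=\{i\in J\mid X_i\neq\emptyset\}$ the \emph{support}, and $(b,z)$ the \emph{type} of $X$. Let $\iota$ be the involution that complements $X$ on $T_i$ for each $i\in J$ with $r_i\in X$. It is a sequence of instructions, and $(\iota X)_i$ is the set of worlds in $B_i$ that disagree with $r_i$ about $X$.

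The type of $\iota X$ determines which of the sets $B_i\cap X$ and $B_i\setminus X$ are nonempty. By induction, it determines the truth value of each subformula $\Diamond\psi$ of $\theta$. Hence it determines, for each $i$, a description of $\theta(X)\cap B_i$ as one of $\emptyset$, $B_i$, $B_i\cap X$ and $B_i\setminus X$. So there are $f(b,z)\in\{0,1\}^I$ and $K(b,z)\subseteq z$ such that $\theta'=\iota\theta\iota$ acts on a set of type $(b,z)$ as follows: it replaces the head by $f(b,z)$, empties $X_i$ for $i\in K(b,z)$, and changes nothing else. It suffices to compute $\theta'$. We use two kinds of operation.

\medskip

\emph{Swaps.} Given $z$ and heads $b,b'$, we can exchange $b$ and $b'$ in the sets of support $z$, fixing all other sets. We may assume that $b$ and $b'$ differ in a single coordinate $i$, since such transpositions generate all permutations of $\{0,1\}^I$. For each $z'\subseteq z$ run the instruction
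\begin{center}
if the head is $b$ or $b'$, and $X_j=\emptyset$ for all $j\notin z'$, then toggle $r_i$.
\end{center}
A set with head $b$ or $b'$ and support $z''$ is toggled once for each $z'$ with $z''\subseteq z'\subseteq z$. The number of these $z'$ is odd iff $z''=z$.

\medskip

\emph{Moves.} Given a type $(b,z)$, a head $b'$ and $K\subseteq z$, we can apply the change `set the head to $b'$ and empty $X_i$ for $i\in K$' to the sets of type $(b,z)$, fixing all other sets. We may assume that $b'\neq b$ or $K\neq\emptyset$, so that the change alters the type.

For $i\in z$, let $\rho_i$ toggle $t_i$ if $X$ meets $T_i\setminus t_i$. This takes two instructions: toggle $t_i$, and toggle it again if $X$ is empty on $T_i\setminus t_i$. The $\rho_i$ are commuting involutions. They preserve types and commute with the required change. For $Z\subseteq z$ let $\rho_Z$ be the composition of the $\rho_i$ with $i\in Z$. Let $\pi$ be the instruction
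\begin{center}
if the head is $b$, $X_j=\emptyset$ for all $j\notin z$, and $t_i\in X$ for all $i\in z$,\\ then make the change.
\end{center}
Each $\rho_Z\pi\rho_Z$ makes the change on some sets of type $(b,z)$ and fixes all other sets. A set $X$ of type $(b,z)$ is among the changed sets for $Z=\{i\in z\mid t_i\notin X\}$. Run $\rho_Z\pi\rho_Z$ for all $Z\subseteq z$ in turn. Every set of type $(b,z)$ is changed at some point, and is not touched afterwards.

\medskip

\emph{Computing $\theta'$.} For each $z\subseteq J$ we form a stage. First, for each $b$ with $K(b,z)\neq\emptyset$, apply to type $(b,z)$ the move given by $f(b,z)$ and $K(b,z)$. The sets affected no longer have support $z$. Then apply $b\mapsto f(b,z)$ to the heads of the sets of support $z$. This is possible by swaps and by moves with $K=\emptyset$, because every self-map of a finite set is a composition of transpositions and of maps that change only one point.

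The stage applies $\theta'$ to the sets of support $z$ and fixes the others. Run the stages in order of increasing $|z|$. As the support of $\theta'(X)$ is included in that of $X$, each set is processed exactly once.
\end{proof}

\subsection{Polynomial translations}

Definitions that use a chosen argument once yield polynomial translations. This is the idea of \cite[Section 3.1]{BKS}, and we repeat the short calculation in the proof below.

\begin{theorem}\label{thm.euc}
The basis $\Theta$ is maximally succinct over the class of Euclidean frames, and hence over each of its subclasses.
\end{theorem}

\begin{proof}
First consider $\mathcal{S}5$-frames. Given a basis $\Psi$, choose $C$ so that Lemma \ref{lem.once} holds for every connective of $\Psi$ and every choice of the argument $x$, and so that $C$ bounds the sizes of the nullary connectives as $\ML$-formulas. Choose $k\geq1$ with $2^{k-1}\geq C$. Translate $\La(\Psi)$-formulas in $p_1,\dots,p_n$ recursively by Lemma \ref{lem.once}, always taking a largest argument for $x$.

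We claim that a formula of size $s$ has a translation of size at most $Cns^k$. This is clear for leaves. Otherwise let $s_0$ be the size of the chosen argument, and $s_1\leq s/2$ the largest size of any other argument ($0$ if there is none). By induction the translation has size at most
\[
Cn\,(1+s_0^k+Cs_1^k)\leq Cn\,(1+s_0s^{k-1}+s_1s^{k-1})\leq Cns^k.
\]
Since we may take $n\leq s$ for the whole formula, $\Psi\leq_{\mathcal{S}5}\Theta$.

If $\Psi$ has only Boolean connectives, the same calculation gives a polynomial translation that is correct over \emph{all} frames. Instead of Lemma \ref{lem.once}, use the validity
\[
\beta(x,\bar y)\leftrightarrow\upsilon\bigl(x,\bot,\bot,\beta(\top,\bar y)\oplus\beta(\bot,\bar y),\beta(\bot,\bar y)\bigr).
\]

Now let $\Psi$ be arbitrary and consider Euclidean frames. Write each $\theta(\bar x)\in\Psi$ as $\beta_\theta(\bar x,\Diamond\chi_1(\bar x),\dots,\Diamond\chi_r(\bar x))$ with $\beta_\theta$ Boolean. Let $\Psi'$ be $\Psi$ together with all these $\chi_i$. Given $\phi\in\La(\Psi)$ of size $s$, rewrite it in this way from the root downwards, never rewriting inside the formulas $\Diamond\chi_i(\cdots)$ that are introduced. The result is a Boolean formula of size $O(s)$ over the $\beta_\theta$, whose atoms are variables and formulas $\Diamond\psi$ with $\psi\in\La(\Psi')$ and $|\psi|\leq s$.

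In a Euclidean model, every world that has a predecessor generates a submodel with the universal relation. So each $\psi$ may be replaced by its $\mathcal{S}5$-translation. The Boolean formula is translated as in the previous paragraph. The total size is polynomial in $s$.
\end{proof}

The usual modal language does not have this property, even with additional Boolean connectives.

\begin{proposition}\label{prop.s5}
Let $\Phi$ consist of $\Diamond$, $\blacktriangle$ and finitely many Boolean connectives. Every $\La(\Phi)$-formula equivalent over $\mathcal{S}5$-frames to the formula $\sel(\top)$ in $p_1,\dots,p_n$ has size $2^{\Omega(\sqrt n)}$.
\end{proposition}

\begin{proof}
Order the $2^n$ assignments to $p_1,\dots,p_n$ lexicographically. Each nonempty set $W$ of assignments is a reduced model, in which $\sel(\top)$ holds exactly at $\max W$. Let $\phi$ be an equivalent $\La(\Phi)$-formula of size $s$. Its \emph{modal} subformulas $\Diamond\alpha$ and $\blacktriangle\alpha$ have one truth value throughout each such model.

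We maintain a set $W_0$ and an interval $I$ of assignments greater than all members of $W_0$. Initially $W_0=\emptyset$ and $I$ contains all assignments. A modal subformula is \emph{settled} if it has the same truth value in all models $W$ with $W_0\subseteq W\subseteq W_0\cup I$.

In round $k=0,\dots,\lfloor\log_2s\rfloor$ we settle the modal subformulas of size less than $2^{k+1}$. The argument $\alpha$ of such a formula has at most one unsettled maximal modal subformula occurrence, since unsettled ones have size at least $2^k$. According to the truth value of that subformula, $\alpha$ defines $W\cap P$ for one of two fixed sets $P$. Collect all these sets and their complements, at most $4s$ in total. Delete from $I$ the least element of each nonempty $P\cap I$. Take a longest of the at most $4s+1$ remaining intervals as the new $I$, and add to $W_0$ all members of the old $I$ below it. Now each collected set either meets $W_0$ or is disjoint from $W_0\cup I$. Working from the inside out, all the formulas in question are settled.

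Each round divides $|I|+1$ by at most $4s+1$. If $(4s+1)^{1+\log_2s}\leq2^n/3$, then $I$ contains two assignments $a<b$ at the end. Then $\phi$ has the same truth value at $a$ in $W_0\cup\{a\}$ and in $W_0\cup\{a,b\}$, a contradiction. So $(4s+1)^{1+\log_2s}>2^n/3$, which gives the bound.
\end{proof}

\section{Characterization results}\label{sec.char}

We can now state the main theorem.

\begin{theorem}\label{thm.main}
Let $\F$ be the class of all frames having a given set of properties chosen from seriality, reflexivity, symmetry, transitivity and Euclidicity.
\begin{enumerate}
\item If every frame in $\F$ is Euclidean, then $\Theta$ is maximally succinct over $\F$. No basis consisting of $\Diamond$, $\blacktriangle$ and Boolean connectives is.
\item Otherwise no basis is maximally succinct over $\F$. For every basis $\Phi$ there are an $\SNCL$-formula $\delta$ and $\La(\delta)$-formulas of size $O(n)$ all of whose $\La(\Phi)$-equivalents over $\F$ have size at least $2^{\lfloor n/2\rfloor}$.
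\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Theorem \ref{thm.euc} and Proposition \ref{prop.s5}, since $\F$ contains all $\mathcal{S}5$-frames. For item 2, recall that symmetric transitive relations are Euclidean. So the given set omits Euclidicity and at least one of symmetry and transitivity. Then $\F$ contains all reflexive symmetric frames or all partial orders, and Theorem \ref{thm.sym} or Theorem \ref{thm.trans} applies.
\end{proof}

When $\Phi$ contains $\Diamond$, the lower bound is optimal up to a constant factor in the exponent, since unfolding the connectives of a formula of size $s$ gives an $\ML$-formula of size $2^{O(s)}$.

\begin{corollary}
Let $\F$ be as in Theorem \ref{thm.main}(2). There are bases $\{\blacktriangle\}=\Phi_0\subseteq\Phi_1\subseteq\cdots$ such that all $\La(\Phi_i)$ are equally expressive, while every translation from $\La(\Phi_{i+1})$ to $\La(\Phi_i)$ over $\F$ has exponential cost. The same holds with $\Phi_0=\{\Diamond\}$.
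\end{corollary}

\begin{proof}
Add to $\Phi_i$ the connective $\delta$ that Theorem \ref{thm.main}(2) provides for it. This connective is definable in $\La(\Phi_0)$.
\end{proof}

\section{Related work}\label{sec.related}

The closest work is that of Berkholz, Kuske and Schwarz \cite{BKS}. They keep $\Diamond$ as the only modal connective and vary the complete Boolean basis. They find exactly two succinctness classes for $K$ and for $T$, and a single class for $S5$. Pfau \cite{Pfa26} continues the study of the Boolean basis for modal logic and for CTL. The survey \cite{BCGM} notes that these fragments have a maximally succinct member, and asks in Question 4.21 whether one finite set of arbitrary modal connectives admits polynomial-time truth-preserving translations from all others. Theorem \ref{thm.main} rules out even polynomial-size translations over the class of all frames. By Proposition \ref{prop.s5}, the single class for $S5$ also splits once arbitrary modal connectives are admitted.

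Exponential gaps for particular operators are well known. Van Ditmarsch, Fan, van der Hoek and Iliev \cite{DFHI} proved one between contingency logic and modal logic, and further examples are in \cite{FHIK}. Schnoor \cite{Sch14} showed that, within certain families of generalized box operators, the succinctness order can realize any finite partial order. These bounds concern target languages of a prescribed form, and are typically proved by formula size games in the style of Adler and Immerman \cite{AI03}. Our target language may contain any finitely many definable connectives.

Some of our tools are standard. Lemma \ref{lem.double} is a form of the fact that the Strahler number of a tree is logarithmic in its size, which \cite{BKS} uses for upper bounds. The propagation in Proposition \ref{prop.symdelta} is the process known in graph theory as zero forcing. Lemma \ref{lem.once} is in the spirit of reversible and memoryless computation \cite{Tof80,GR15}, and the proof of Proposition \ref{prop.s5} adapts the usual adversary for parallel search.

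\section{Conclusion and future work}\label{sec.concl}

We began with two interdefinable operators, $\blacktriangle$ and $\circ$, neither of which can replace the other efficiently. Across the non-Euclidean part of the modal cube, no finite choice of definable primitives removes this phenomenon, even for connectives within the expressive power of strong noncontingency. Across the Euclidean part, two additional connectives remove it.

Our results concern one accessibility relation. The proof of Lemma \ref{lem.once} selects worlds within a single cluster, and it would be interesting to know whether multi-agent $S5$, the usual setting for `knowing whether', has a maximally succinct basis. One may also ask whether $\Psi\leq_\F\Phi$ is decidable, given $\Psi$ and $\Phi$, for the classes $\F$ considered here.

\end{document}
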